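# A Dichotomy for Graded Quantitative Unification Modulo Ground Equations over the Lawvere Quantale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded quantitative unification asks for a substitution that brings two terms within a given distance. Equations carry costs, called degrees, and each argument of a function symbol scales these costs by its grade. Quantitative narrowing is known to miss optimal solutions when variables are repeated. We study when any algorithm can solve such problems, working over the Lawvere quantale with finite signatures, positive rational grades, and rational degrees. Our main result is a dichotomy: unification modulo finite ground theories, with additional constants allowed, is undecidable exactly when the signature has a symbol of arity at least two and some grade is smaller than one. Undecidability then holds for a fixed terminating and confluent ground system and a single unknown. If all grades are at least one, we prove decidability for a much larger class: equations of positive degree are unrestricted, provided that those of degree zero have linear sides without common variables. This linearity condition cannot be dropped, even for terminating and confluent right-ground systems. Finally, if the grades of each symbol sum to less than one, optimal degrees modulo ground theories can be approximated to any precision.

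## 1 Introduction

Quantitative equational reasoning replaces the question of whether two terms are equal by the question of how far apart they are. It has been developed for metric spaces by Mardare, Panangaden, and Plotkin [15], and for quantales and graded signatures by Gavazzo and Di Florio [8]. More recently, Dundua et al. combined it with rewriting logic [6]. Approximate equations can be solved algorithmically in several settings, including proximity relations [14], the description logic $\mathcal{FL}_0$ [2], and the class of shallow quantitative theories of Ehling and Kutsia [7], who formulated the problem studied here.

In the crisp setting, ground theories are among the easiest for unification: the problem is NP-complete by the work of Kozen [13]. More generally, Hullot's basic narrowing decides unification modulo every terminating and confluent right-ground system [10].

Ayala-Rincón, de Lima, Ehling, and Kutsia [1] extended narrowing to graded quantitative theories. Over totally ordered quantales, they proved a weak form of completeness for confluent right-ground systems and *linear* problems. They also observed that narrowing misses the best solution of a problem $f(x,x,x)=^?f(a,b,d)$ modulo three ground rules. That solution is a median of the three constants, and it lies on no successful narrowing derivation. This raises the question of whether a better terminating calculus can handle repeated variables. We show that, modulo ground equations, the answer depends on the grades, and we determine how.

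**Contributions.** All results concern the Lawvere quantale, finite signatures with positive rational grades, and finite presentations with rational degrees.

1. Unification modulo ground theories over a signature $\mathcal F$, with additional constants allowed, is undecidable if and only if $\mathcal F$ has a symbol of arity at least $2$ and some grade is smaller than $1$ (Theorem 4). Each such signature admits a fixed terminating and confluent ground system for which problems with one variable, occurring five times, are undecidable (Theorem 3).
2. If all grades are at least $1$, unification is decidable whenever the equations of degree $0$ have linear sides without common variables (Theorem 1). The problem and the remaining equations are arbitrary. Neither confluence nor termination is required.
3. If the grades of each symbol sum to less than $1$, optimal degrees modulo ground theories can be approximated to any precision (Theorem 5).
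4. There is a terminating and confluent right-ground system, with all grades equal to $1$, for which optimal degree $3$ cannot be distinguished from optimal degree $4$. One variable with three occurrences suffices (Theorem 6).

The main construction turns the median example of [1] into a source of undecidability. Three constants are arranged so that their approximate medians are close to runs of a finite transducer. Comparing the unknown with a shifted copy of itself then checks that each run reads the output of the previous one. The encoding of computations by iterated transducers follows the deterministic tilings of Kari [12] and their use by Gillibert [9]. Theorem 1 extends the translation of single rewrite steps into context equations [17, 18] and relies on Jeż's decision procedure for context unification [11].

**Organization.** Section 2 fixes the setting and computes distances in ground theories. Section 3 treats the decidable cases. Section 4 proves undecidability and completes the dichotomy. Section 5 studies approximation and the consequences for narrowing, and Section 6 concludes.

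## 2 Preliminaries

We use the standard notation for terms and rewriting [3]. The quantitative notions are those of [1], specialized to the Lawvere quantale $([0,\infty],\geq,+,0)$. All inequalities refer to the numerical order, so smaller degrees are better.

### 2.1 Graded Theories

**Definition 1 (Graded signature).** A *signature* $\mathcal F$ is a finite set of symbols containing a constant. Each $n$-ary symbol $f:(\phi_1,\dots,\phi_n)$ has positive rational *grades* $\phi_i$, which act by multiplication. The grade $\partial_p(t)$ of a position $p$ in $t$ is the product of the grades along the path to $p$. The signature is *branching* if some arity is at least $2$, and *noncontractive* if all grades are at least $1$.

**Definition 2 (Conversion and distance).** A *presentation* $E$ is a finite set of equations $\delta\Vdash l\approx r$ with rational degrees $\delta\geq0$. Such an equation permits a *step* between $u[l\theta]_p$ and $u[r\theta]_p$, in either direction, of degree $\partial_p(u)\delta$. A *conversion* is a finite sequence of steps, and its degree is the sum of their degrees. The *distance* $d(t,s)\in[0,\infty]$ is the infimum of the degrees of conversions between $t$ and $s$.

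For finite $\varepsilon$, we write $\varepsilon\Vdash t=_Es$ if some conversion between $t$ and $s$ has degree at most $\varepsilon$. Since the quantale is totally ordered, this agrees with derivability in the graded equational calculus, by the proofs of [1, Lemmas 3 and 4].

The function $d$ is an extended pseudometric, and
$$d(f(u_1,\dots,u_n),f(v_1,\dots,v_n))\leq\sum_i\phi_i\,d(u_i,v_i).$$
A conversion without root steps splits into conversions of the arguments, and its degree is the corresponding weighted sum.

A rewrite system is a presentation whose equations are oriented as rules $\delta\Vdash l\mapsto r$. It is *confluent* if any two reductions from a common term, of degrees $\delta_1$ and $\delta_2$, can be joined by reductions of total degree at most $\delta_1+\delta_2$. We use the following form of Newman's lemma (cf. [8]).

**Lemma 1.** *Suppose that $R$ terminates and that every peak of two single steps can be joined with no larger total degree. Then every conversion can be replaced by a valley of no larger degree. In particular, $R$ is confluent.*

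*Proof.* Replacing a peak by such a valley does not increase the degree. It decreases the multiset of terms of the conversion in the multiset extension of the rewrite order. ∎

### 2.2 The Unification Problem

We consider the decision version of the problem of [7].

> **Given:** A presentation $E$, terms $t$ and $s$, and a rational threshold $\varepsilon\geq0$.
>
> **Question:** Is there a substitution $\sigma$ with $\varepsilon\Vdash t\sigma=_Es\sigma$?

The *optimal degree* of $t=^?s$ is $\inf_\sigma d(t\sigma,s\sigma)$. Replacing all variables of a conversion by a constant preserves its degree, so ground substitutions and ground conversions suffice. When a solution exists, one can be found by enumeration.

**Notation.** $\mathrm{GU}(\mathcal F)$ is the restriction of this problem to ground presentations $E$, where $E,t,s$ are built from $\mathcal F$ and finitely many additional constants.

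*Example 1.* Let $f:(\frac12)$ and $E=\{1\Vdash f(a)\approx a\}$. The substitution $x\mapsto f^n(a)$ solves $x=^?f(x)$ with degree $2^{-n}$. The optimal degree is $0$, and no substitution attains it.

Without unknowns, ground theories are decidable for every signature. The proof uses the familiar linear programming method for discounted optimization [19].

**Lemma 2 (Ground distances).** *For ground $E,t,s$, the distance $d(t,s)$ is rational or infinite and can be computed. Moreover, $\varepsilon\Vdash t=_Es$ is decidable.*

*Proof.* Let $T$ be the set of subterms of $E,t,s$. Consider derivations of pairs $\pi\in T^2$ from the equations of $E$ by reflexivity, symmetry, transitivity, and congruence, using only terms of $T$. There are finitely many rule instances. Each gives its conclusion $\pi$ the degree $a+\sum_jb_j\delta_j$, where the $\delta_j$ are the degrees of its premises $\pi_j$, and $a\geq0$ and $b_j>0$ are rational.

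Every derivation yields a conversion of the same degree. The converse follows by induction on the number of steps and then on term size. A conversion with a root step splits at that step, both ends of which lie in $T$. A conversion without one splits into conversions of the arguments.

Compute the derivable pairs by saturation. The other pairs have distance $\infty$; discard them and the rule instances that mention them. The remaining distances satisfy the inequalities
$$z_\pi\leq a+\sum_jb_jz_{\pi_j}.$$
By induction on derivations, every real solution $z$ satisfies $z_\pi\leq d(\pi)$. Hence $d$ is the unique solution maximizing $\sum_\pi z_\pi$, so it is rational and computable.

Since all $b_j$ are positive, a derivation of $\pi$ has degree $d(\pi)$ exactly when it uses only rule instances whose inequalities are tight at $d$. A second saturation therefore decides whether $d(t,s)$ is attained. Finally, $\varepsilon\Vdash t=_Es$ holds if and only if $d(t,s)<\varepsilon$, or $d(t,s)=\varepsilon$ and this value is attained. ∎

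## 3 Decidable Quantitative Unification

### 3.1 Noncontractive Signatures

We need two published results.

**(R)** For a finite set of equations whose sides are linear and share no variables, convertibility of ground terms is recognized by an effectively constructible ground tree transducer. In particular, each convertibility class is an effectively regular tree language ([5] and [4, Ch. 3]).

**(C)** Context unification with regular tree constraints is decidable [11]. Its input is a finite set of equations over a finite signature, containing term variables and context variables. These range over ground terms and ground contexts with exactly one hole, respectively. Tree automata restrict the values of variables; we only need such restrictions on term variables.

**Theorem 1.** *Quantitative unification is decidable for noncontractive signatures and presentations in which every equation of degree $0$ has linear sides without common variables.*

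*Proof.* The threshold bounds the number of steps of positive degree. We first show that the steps of degree $0$ can be grouped into boundedly many regular operations.

*Normal forms.* Let $\equiv$ be convertibility of ground terms by the equations of degree $0$. The sides of such an equation share no variables, so all their ground instances lie in one $\equiv$-class. Call these finitely many classes *special*, and choose a representative of each. For $u=f(u_1,\dots,u_n)$, let $\hat u$ be the representative of its class if that class is special, and let $\hat u=f(\hat u_1,\dots,\hat u_n)$ otherwise.

Clearly $\hat u\equiv u$. Also, $u\equiv v$ implies $\hat u=\hat v$. This follows by induction, since a $\equiv$-conversion within a nonspecial class has no root step. Call $u$ *reduced* if $\hat u=u$. Every term $\hat u$ is reduced.

A *jump* replaces a subterm in a special class by another member of that class. Suppose that $\Pi$ is a prefix-closed set of positions of $u$, and that the subterms at the minimal positions outside $\Pi$ are reduced. Then $\hat u$ is obtained from $u$ by one jump at each minimal position of $\Pi$ whose subterm lies in a special class. These positions form an antichain in $\Pi$.

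*Bounding the chain.* Let $\delta_0$ be the least positive degree in $E$, or $1$ if there is none. Let $b$ bound the sizes of $t$, $s$, and the sides of the equations. A ground conversion of degree at most $\varepsilon$ has the form
$$t\sigma=v_0\equiv u_1\leftrightarrow v_1\equiv\cdots\equiv u_k\leftrightarrow v_k\equiv u_{k+1}=s\sigma.$$
Here $u_i=C_i[l_i\theta_i]$ and $v_i=C_i[r_i\theta_i]$, where $l_i\approx r_i$ is an equation of degree $\delta_i>0$, in either orientation. All grades are at least $1$, so $k\leq\varepsilon/\delta_0$.

Apply $u\mapsto\hat u$ to the values of $\sigma$ and of each $\theta_i$, and to the maximal subterms of each $C_i$ off the path to its hole. This preserves the $\equiv$-classes of the displayed terms and the grades of the holes.

For $u_i$, let $\Pi$ consist of the positions strictly above the hole and the non-variable positions of the inserted copy of $l_i$. Its antichains have at most $b$ elements, so $u_i$ reaches $\hat u_i$ in at most $b$ jumps. The same argument applies to $v_i$, $t\sigma$, and $s\sigma$. Since $\hat v_i=\hat u_{i+1}$ and jumps are reversible, each displayed $\equiv$ can be replaced by at most $2b$ jumps.

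*Reduction to context unification.* The grade $\gamma_i$ of the hole of $C_i$ is a product of grades and is at most $\varepsilon/\delta_0$. Such products form a finite computable set. There are thus finitely many *plans* for the chain. A plan specifies the sequence of steps and jumps, the special class of each jump, and the oriented equation and grade of each step, subject to $\sum_i\gamma_i\delta_i\leq\varepsilon$.

For a plan of length $m$, take fresh variables and write $x_0=t$ and $x_m=s$. Express its $j$-th item by
$$x_{j-1}=X_j(l),\qquad x_j=X_j(r),$$
with a fresh context variable $X_j$. For a step, $l\approx r$ is a fresh variant of its equation. For a jump, $l$ and $r$ are fresh variables restricted to the special class, which is regular by (R).

To prescribe grades, add a constant $\circ$ and equations $z_j=X_j(\circ)$. Require that $z_j$ contain $\circ$ exactly once and that the other term variables avoid it. For a step, also require that $\circ$ occur at a position of the planned grade. This condition is regular: a bottom-up automaton multiplies the grades above $\circ$ and rejects when the product exceeds $\varepsilon/\delta_0$.

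Jumps are realized by conversions of degree $0$. Hence the given problem is solvable if and only if one of these systems is solvable, which is decidable by (C). ∎

**Corollary 1.** *For a left-linear right-ground system over a noncontractive signature, one can compute a unifier of optimal degree for any two terms, or report that no unifier of finite degree exists.*

*Proof.* Theorem 1, applied with all degrees set to $0$, decides whether a unifier of finite degree exists. If so, find one by enumeration, of degree $\varepsilon$ say. By the preceding proof, the conversion degrees up to $\varepsilon$ lie in a finite computable set. Test its elements in increasing order. ∎

### 3.2 Signatures without Branching

**Theorem 2.** *If $\mathcal F$ is not branching, then $\mathrm{GU}(\mathcal F)$ is decidable.*

*Proof.* Write the problem as $u(x)=^?v(y)$, where $u,v$ are words of unary symbols with $|u|\leq|v|$, and $x,y$ are variables or constants. Let $\partial u$ be the product of the grades in $u$, and let $T$ be the set of subterms of $E$. We may assume that the terms are not syntactically unifiable. Consider a ground solution and its conversion from $u(X)$ to $v(Y)$.

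*Case 1: some step has depth at most $|u|$.* The steps before the first such step convert $X$ to a term $X'$, and contribute $\partial u\cdot c$ for some $c$. Since $X'$ is a subterm of the next redex, $X'\in T$. Likewise, the steps after the last step of depth at most $|v|$ convert some $Y'\in T$ to $Y$, and contribute $\partial v\cdot c'$. If $x$ or $y$ is a constant, the corresponding part is empty.

Unless $x$ and $y$ are the same variable, delete both parts and use the values $X'$ and $Y'$. Suppose that they are the same variable. If $\partial v\leq\partial u$, delete the initial part and append the conversion from $v(X)$ to $v(X')$, of degree $\partial v\cdot c$. This makes $X'$ a solution. If $\partial u<\partial v$, the symmetric operation makes $Y'$ a solution. So there is a solution with values in $T$, and Lemma 2 tests all these candidates.

*Case 2: the least depth $k$ of a step exceeds $|u|$.* All terms of the conversion begin with the same $k$ unary symbols. Hence $x$ is a variable and $v=uw$ for some word $w$. Since syntactic unification fails, $y=x$ and $w$ is nonempty.

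Write $X=z(X_1)$ with $|z|=k-|u|$. Then $z$ is a prefix of $wz$. Therefore $z=w^nz_0$ for some $n\geq0$ and some factorization $w=z_0z_1$, and $wz=zz_1z_0$. Removing the common prefix $uz$ leaves a conversion between $X_1$ and $z_1z_0(X_1)$ with a root step. By Case 1, we may take $X_1\in T$.

It remains to decide, for each factorization and each $X_1\in T$, whether there are $n\geq 0$ and a conversion between $X_1$ and $z_1z_0(X_1)$ of degree $c$ with
$$\partial(uz_0)\,(\partial w)^n\,c\leq\varepsilon.$$
Any such data give the solution $w^nz_0(X_1)$. If $\partial w\geq1$ or $\varepsilon=0$, it suffices to consider $n=0$. Otherwise, any finite $c$ suffices. Lemma 2 decides both conditions. ∎

## 4 Undecidability Modulo Ground Equations

Throughout Sections 4.1–4.3, $\mathcal F$ is branching and has a grade $\lambda<1$.

### 4.1 The Presentation

We first simulate three convenient symbols in $\mathcal F$. Add constants $\sharp,\flat_1,\flat_2,\flat_3$. Choose $f$ of arity at least $2$, and abbreviate $f(u,v,\sharp,\dots,\sharp)$ by $u\cdot v$. Let $H$ be a one-symbol context whose hole has grade $\lambda$ and whose other arguments are $\sharp$. Put
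$$B[u,v]=(\sharp\cdot u)\cdot(v\cdot\sharp),\qquad J_m[u]=H^m[\sharp\cdot u].$$
The two holes of $B$ have the same grade. Define the patterns
$$
\begin{aligned}
\mathsf r(x_1,x_2)&=\flat_1\cdot B[J_m[x_1],J_m[x_2]],\\
\mathsf g(x_1,x_2)&=\flat_2\cdot B[J_m[x_1],J_m[x_2]],\\
\mathsf P(x_1,x_2,x_3,x_4)&=\flat_3\cdot B\big[B[J_0[x_1],J_0[x_2]],\,B[J_0[x_3],J_{m'}[x_4]]\big].
\end{aligned}
$$
The variables of $\mathsf r$ and $\mathsf g$ have a common grade $\alpha$. Those of $\mathsf P$ have grades $(N\gamma,N\gamma,N\gamma,\gamma)$, where $\gamma>0$ and $N=\lambda^{-m'}$. Choose $m$ and then $m'$ so that
$$\alpha\leq\tfrac18,\qquad N>12/\alpha.$$

For a finite set $\mathcal C$ of further constants, the *core terms* are those generated from $\mathcal C$ by $\mathsf r$ and $\mathsf g$.

**Lemma 3 (Derived symbols).** *Suppose that both sides of every equation are core terms. Then each step from an instance of $\mathsf r$ or $\mathsf g$ occurs at the root or within an argument, and each step from an instance of $\mathsf P$ occurs within an argument. In particular, the core terms are closed under conversion.*

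*Proof.* A core term belongs to $\mathcal C$, or has head $f$ and first argument $\flat_1$ or $\flat_2$. Thus no instance of $\mathsf P$ is a core term. A proper non-variable subterm of a pattern does not belong to $\mathcal C$. If its head is $f$, its first argument is neither a variable nor one of the $\flat_i$. Hence none of its instances is a core term. ∎

We can therefore treat $\mathsf r,\mathsf g,\mathsf P$ as ordinary graded symbols.

A *Mealy machine* is a complete deterministic finite transducer that writes one letter for each letter read. From its initial state it defines a map $M:\Gamma^\omega\to\Gamma^\omega$. The first $j$ output letters depend only on the first $j$ input letters. The next lemma is a standard encoding (cf. [9, 12]).

**Lemma 4.** *There are a Mealy machine $M$, a letter $\checkmark\in\Gamma$, a decidable set $W$ of nonempty words without $\checkmark$, and an undecidable subset $W_h\subseteq W$ with the following property. For all $w\in W$ and $\xi\in\Gamma^\omega$, the letter $\checkmark$ occurs in some $M^i(w\xi)$ with $i\geq1$ if and only if $w\in W_h$.*

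*Proof.* Represent a universal Turing machine by a cellular automaton of radius one, with local rule $F$ and quiescent blank $\square$, that produces $\checkmark$ exactly upon halting. Let $W$ consist of the initial configurations followed by a new letter $\dashv$, and let $W_h$ consist of those that halt.

On input $a_1a_2\cdots$, the machine $M$ treats the first $\dashv$ and all later letters as $\square$. At position $j$ it outputs $F(a_{j-2},a_{j-1},a_j)$, where $a_{-1}=a_0=\square$. Thus $M^i(w\xi)$ is the configuration at time $i$, shifted $i$ cells to the right. ∎

Let $Q$ be the state set of $M$ and $q_0$ its initial state. By adding an unreachable copying state, we ensure that every letter is the output of some transition.

**Definition 3 (Tiles, types, and anchors).**

- A *tile* is a triple $a=(i,q,\beta)\in\mathbb Z_3\times Q\times\Gamma$, and $i$ is its *colour*. If $M$, reading $\beta$ in state $q$, writes $\beta'$ and enters $q'$, we put $\mathrm{in}(a)=\beta$, $\mathrm{out}(a)=\beta'$, $\mathrm{src}(a)=(i,q)$, and $\mathrm{tgt}(a)=(i,q')$.
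- The *types* are the *row types* $(i,q)\in\mathbb Z_3\times Q$ and the *grid types* $L_i$ for $i\in\mathbb Z_3$.
- Each type $\tau$ has three *anchors* $\tau^1,\tau^2,\tau^3$.

Let $\mathcal C$ consist of the tiles and anchors. Distinct constants receive a symmetric weight $\rho$. If $a,a'$ are tiles of colours $i,i+1$ with $\mathrm{out}(a)=\mathrm{in}(a')$, then
$$\rho(a,a')=\begin{cases}5/4&\text{if this letter is }\checkmark,\\ 3/2&\text{otherwise.}\end{cases}$$
All other pairs have weight $2$. The use of three colours makes this definition unambiguous.

The ground presentation $E$ consists of the following equations, for all distinct $p,p'\in\mathcal C$, tiles $a$, colours $i$, and $k\in\{1,2,3\}$:
$$
\begin{aligned}
\rho(p,p')&\Vdash p\approx p', &&\text{(E1)}\\
1-\alpha&\Vdash \mathsf r(a,\mathrm{tgt}(a)^k)\approx\mathrm{src}(a)^k, &&\text{(E2)}\\
1-2\alpha&\Vdash \mathsf g((i,q_0)^k,L_{i+1}^k)\approx L_i^k. &&\text{(E3)}
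\end{aligned}
$$
Every equation has degree at least $3/4$ and has a constant as one side.

**Lemma 5 (Distances between core terms).**

1. *Distinct constants have distance at least $1$. Distinct tiles $a,a'$ have distance $\rho(a,a')$.*
2. *For a tile $a$ and a core term $u$ that is not a tile, $d(u,a)=2+\min_p d(u,p)$, where $p$ ranges over the anchors.*
3. *Anchors with different superscripts have distance $2$.*
4. *Any two core terms have distance at most $6$.*
5. *For $\mathsf o\in\{\mathsf r,\mathsf g\}$ and core arguments, $d(\mathsf o(u,v),\mathsf o(u',v'))=\alpha d(u,u')+\alpha d(v,v')$.*

*Proof.* (1) A conversion between distinct constants is a single (E1) step, or it begins and ends with two different root steps. These two steps cost at least $3/2$ together. If both constants are tiles, they cost at least $5/2$.

(2) The only steps leaving the set of tiles lead to anchors. They have degree $2$, and there is one from every tile to every anchor.

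(3) Fix $k$. Let $h(p)=2$ for anchors with superscript different from $k$, and $h(p)=0$ for all other $p\in\mathcal C$. Extend $h$ by
$$h(\mathsf r(u,v))=1-\alpha+\alpha h(v),\qquad h(\mathsf g(u,v))=1-2\alpha+\alpha h(u)+\alpha h(v).$$
The two sides of (E2) have values $(1-\alpha,0)$ or $(1+\alpha,2)$. Those of (E3) have values $(1-2\alpha,0)$ or $(1+2\alpha,2)$. The values of the sides of (E1) differ only when $\rho=2$. Hence a step of degree $\delta$, at any position, changes $h$ by at most $\delta$. This gives the lower bound, and (E1) gives the upper bound.

(4) We show by induction that each core term is within distance $2$ of a constant. If this holds for $u$ and $v$, both are within distance $4$ of every constant of $\mathcal C$. Then $\mathsf o(u,v)$ is within $8\alpha$ of a left-hand side of (E2) or (E3), and so within $8\alpha+1\leq2$ of a constant. The bound $6$ follows from (E1).

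(5) A conversion between these terms that uses a root step passes through a constant. It therefore uses two root steps and costs at least $3/2\geq12\alpha$. By (4), this is at least the claimed value. Conversions without root steps have exactly the claimed infimum. ∎

### 4.2 Approximate Medians

We pass to the metric completion of the core terms. The operations $\mathsf r$ and $\mathsf g$ extend continuously, and Lemma 5(4) and (5) remain valid.

An infinite term over $\mathsf r,\mathsf g,\mathcal C$ denotes the limit of its truncations, obtained by replacing the subterms at a given depth by a constant. This limit exists because truncations at depths at least $n$ differ by at most $6(2\alpha)^n$. Infinite terms serve only in the analysis; substitutions always have finite values.

**Definition 4 (Ideal terms).** A *row* of row type $\tau$ is an infinite term $\mathsf r(a_1,\mathsf r(a_2,\dots))$ whose tiles satisfy $\mathrm{src}(a_1)=\tau$ and $\mathrm{src}(a_{j+1})=\mathrm{tgt}(a_j)$. A *grid* of type $L_i$ is an infinite term $\mathsf g(r_1,\mathsf g(r_2,\dots))$ in which each $r_n$ is a row of type $(i+n-1,q_0)$. Rows and grids are called *ideal terms*.

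Every type has an ideal term. A row records a run of $M$, while the runs in different rows of a grid need not be related.

**Lemma 6.** *If $G$ is ideal of type $\tau$, then $d(G,\tau^k)=1$ for each $k$, and $d(G,a)=3$ for each tile $a$.*

*Proof.* Let $D\leq6$ be the supremum of $d(G,\tau^k)$ over all types $\tau$, ideal terms $G$ of type $\tau$, and superscripts $k$. Equations (E2) and (E3) give
$$D\leq\max(1-\alpha+\alpha D,\ 1-2\alpha+2\alpha D),$$
so $D\leq1$. For any anchor $p$, choose $k$ different from its superscript. Then $d(G,p)\geq d(\tau^k,p)-d(G,\tau^k)\geq1$. This proves the first claim. The second follows by applying Lemma 5(2) to the truncations of $G$. ∎

Define the *excess* of $X$ at type $\tau$ by
$$e(X,\tau)=d(X,\tau^1)+d(X,\tau^2)+d(X,\tau^3)-3.$$
Ideal terms of type $\tau$ have excess $0$. The next lemma is a quantitative converse.

**Lemma 7 (Stability of medians).** *For every finite core term $X$ and type $\tau$, we have $e(X,\tau)>0$, and some ideal term $G$ of type $\tau$ satisfies*
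$$d(X,G)\leq\frac6\alpha\,e(X,\tau).$$

*Proof.* Adding three triangle inequalities and using Lemma 5(3) gives
$$d(v,\tau_1^1)+d(v,\tau_2^2)+d(v,\tau_3^3)\geq3 \tag{1}$$
for all core terms $v$ and types $\tau_1,\tau_2,\tau_3$.

We use induction on $X$, for all types simultaneously. If $e(X,\tau)\geq\alpha$, any ideal term of type $\tau$ works by Lemma 5(4). So assume that $e(X,\tau)<\alpha$.

A tile has excess at least $3$ and an anchor has excess at least $1$. Hence $X=\mathsf o(u,v)$ with $\mathsf o\in\{\mathsf r,\mathsf g\}$. Splitting conversions at their first root step gives
$$d(X,\tau^k)=\min\big(\alpha d(u,p)+\alpha d(v,p')+\delta+d(p'',\tau^k)\big),$$
where the minimum is over the equations $\delta\Vdash\mathsf o(p,p')\approx p''$ of $E$. Choose a minimizing equation for each $k$. If $p''\neq\tau^k$ for some $k$, then Lemma 5(1) gives
$$e(X,\tau)\geq3(1-2\alpha)+1-3=1-6\alpha>\alpha,$$
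a contradiction. So the $k$-th chosen equation has right-hand side $\tau^k$.

*Grid types.* If $\tau=L_i$, the chosen equations are of the form (E3), and
$$e(X,L_i)=\alpha\,e(u,(i,q_0))+\alpha\,e(v,L_{i+1}).$$
This is positive by induction. The ideal terms $G_u,G_v$ provided by induction give the required grid $\mathsf g(G_u,G_v)$.

*Row types.* Otherwise, the chosen equations are of the form (E2), with tiles $a_1,a_2,a_3$ of source $\tau$. Thus
$$e(X,\tau)=\alpha\sum_kd(u,a_k)+\alpha\Big(\sum_kd(v,\mathrm{tgt}(a_k)^k)-3\Big).$$
The second summand is nonnegative by (1). If two of the tiles were different, the first would be at least $\alpha$. Hence all three equal one tile $a$, and
$$e(X,\tau)=3\alpha\,d(u,a)+\alpha\,e(v,\mathrm{tgt}(a)).$$
This is again positive by induction. With the row $G_v$ provided by induction, $G=\mathsf r(a,G_v)$ has type $\tau$, and
$$d(X,G)\leq\alpha\,d(u,a)+6\,e(v,\mathrm{tgt}(a))\leq\frac6\alpha\,e(X,\tau).\qquad∎$$

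### 4.3 The Reduction

Let $w=w_1\cdots w_n\in W$. Choose tiles $b_j$ of colour $0$ with $\mathrm{out}(b_j)=w_j$, and put
$$I_w=\mathsf r(b_1,\mathsf r(b_2,\dots\mathsf r(b_n,b_n)\dots)),\qquad S(X)=d(X,\mathsf g(I_w,X)).$$
On the completion, $|S(X)-S(Y)|\leq2d(X,Y)$. Define
$$Z=\{(1,j):1\leq j\leq n\}\cup\{(i,j):i\geq2,\ j\geq1\},\qquad S_w=3\alpha^{n+1}+\frac32\sum_{(i,j)\in Z}\alpha^{i+j}.$$
Summing the geometric series shows that $S_w$ is a rational number computable from $w$.

**Lemma 8 (Shift comparison).** *If $w\in W_h$, some grid $G$ of type $L_1$ has $S(G)<S_w$. Otherwise, every such grid has $S(G)\geq S_w$.*

*Proof.* Let $r_i$ be the $i$-th row of $G$ and $a_{ij}$ its $j$-th tile. Put $r_0=I_w$ and $a_{0j}=b_j$. Repeated use of Lemma 5(5) gives
$$S(G)=\sum_{i\geq1}\alpha^id(r_{i-1},r_i)=3\alpha^{n+1}+\sum_{(i,j)\in Z}\alpha^{i+j}\rho(a_{i-1,j},a_{ij}).$$
The term $3\alpha^{n+1}$ compares the last constant of $I_w$ with the remainder of $r_1$, by Lemma 6. Tiles in consecutive rows have different colours, so Lemma 5(1) applies to them.

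Call $(i,j)\in Z$ an *error* if $\mathrm{out}(a_{i-1,j})\neq\mathrm{in}(a_{ij})$, and a *hit* if both letters are $\checkmark$. Then
$$S(G)-S_w=\frac12\sum_{\text{errors}}\alpha^{i+j}-\frac14\sum_{\text{hits}}\alpha^{i+j}. \tag{2}$$

If $w\in W_h$, fix any $\xi$ and let $r_i$ record the run of $M$ on $M^{i-1}(w\xi)$. This grid has a hit and no errors, so (2) is negative.

Suppose that $w\notin W_h$, and let $(i,j)$ be a hit in any grid of type $L_1$. Then $i\geq2$, since $w$ does not contain $\checkmark$. We claim that there is an error $(i',j')$ with $i'\leq i$ and $j'\leq j$. Otherwise, the first $j$ input letters of $r_1$ form a prefix of some $w\xi$. By induction on $i'\leq i$, the first $j$ input letters of $r_{i'}$ are those of $M^{i'-1}(w\xi)$. So $M^{i-1}(w\xi)$ contains $\checkmark$, contrary to Lemma 4.

Assign each hit to such an error. The hits assigned to $(i',j')$ have total weight at most $\alpha^{i'+j'}/(1-\alpha)^2\leq2\alpha^{i'+j'}$. Hence (2) is nonnegative. ∎

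**Theorem 3.** *Let $\mathcal F$ be branching and have a grade smaller than $1$. After adding finitely many constants, there are a finite ground, terminating, and confluent system $R$ with positive rational degrees, and a computable map $w\mapsto(t,s_w,\varepsilon_w)$ on $W$, such that:*

1. *$t=^?s_w$ has one variable, which occurs five times;*
2. *if $w\in W_h$, then $d(t\sigma,s_w\sigma)<\varepsilon_w$ modulo $R$ for some $\sigma$;*
3. *if $w\notin W_h$, then $d(t\sigma,s_w\sigma)>\varepsilon_w$ modulo $R$ for every $\sigma$.*

*In particular, quantitative unification modulo $R$ is undecidable.*

*Proof.* We first work modulo $E$. Put
$$t=\mathsf P(x,x,x,x),\qquad s_w=\mathsf P(L_1^1,L_1^2,L_1^3,\mathsf g(I_w,x)),\qquad\varepsilon_w=\gamma(3N+S_w).$$
Let $X=x\sigma$. By Lemma 3, $d(t\sigma,s_w\sigma)$ is infinite unless $X$ is a core term. For core terms,
$$d(t\sigma,s_w\sigma)=\gamma\big(3N+N\,e(X,L_1)+S(X)\big).$$

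If $w\in W_h$, Lemmas 6 and 8 give a grid $G$ with $N\,e(G,L_1)+S(G)<S_w$. By continuity, a sufficiently deep finite truncation of $G$ satisfies the same inequality.

If $w\notin W_h$, let $X$ be a finite core term and put $e=e(X,L_1)$. Lemma 7 gives $e>0$ and a grid $G$ of type $L_1$ with $d(X,G)\leq6e/\alpha$. By Lemma 8,
$$Ne+S(X)\geq Ne+S(G)-2d(X,G)\geq S_w+\Big(N-\frac{12}\alpha\Big)e>S_w.$$

It remains to replace $E$ by a rewrite system. Order $\mathcal C$ totally, and let $R$ consist of
$$d(p,p')\Vdash p\mapsto p'\quad(p>p'),\qquad d(\mathsf o(p,p'),p'')\Vdash\mathsf o(p,p')\mapsto p'',$$
for $p,p',p''\in\mathcal C$ and $\mathsf o\in\{\mathsf r,\mathsf g\}$, with distances taken modulo $E$. These degrees lie in $[3/4,6]$ and are rational by Lemma 2.

Each equation of $E$ has a corresponding rule of no larger degree. Conversely, each rule has degree equal to the $E$-distance between its sides. Hence $R$ and $E$ induce the same distance. Every rewrite step either reduces the size of a term, or preserves its size and lowers a constant, so $R$ terminates.

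For confluence we apply Lemma 1. Steps at disjoint positions commute without changing their degrees. By Lemma 3, two kinds of peaks remain, up to a surrounding context that scales all degrees equally.

- Both steps rewrite the same redex. The results are constants, which are equal or joined by one rule.
- One step rewrites $\mathsf o(p,p')$ to $p''$, and the other rewrites an argument. The second result rewrites to $p''$ by one rule.

In each case the degree of the joining rule is the distance between the two results. By the triangle inequality, it is at most the degree of the peak. ∎

*Remark 1.* Both inequalities in Theorem 3 are strict. Undecidability therefore also holds for strict thresholds, and in the presence of the Archimedean rule of [8], under which $\varepsilon\Vdash t=_Es$ means $d(t,s)\leq\varepsilon$.

### 4.4 The Dichotomy

**Theorem 4 (Dichotomy).** *Let $\mathcal F$ be a finite signature with positive rational grades over the Lawvere quantale. Then $\mathrm{GU}(\mathcal F)$ is undecidable if and only if $\mathcal F$ has a symbol of arity at least $2$ and some grade in $\mathcal F$ is smaller than $1$.*

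*Proof.* If both conditions hold, apply Theorem 3. If the first fails, apply Theorem 2. If the second fails, apply Theorem 1, whose hypothesis holds for every ground presentation. ∎

## 5 Approximation and the Limits of Narrowing

The gaps in Theorem 3 can be arbitrarily small. For some signatures this is unavoidable.

**Theorem 5.** *Suppose that the grades of each symbol sum to less than $1$. Given a ground presentation $E$, terms $t,s$, and a rational $\eta>0$, one can decide whether the optimal degree is finite. If it is, one can compute $\sigma$ such that $d(t\sigma,s\sigma)$ exceeds it by at most $\eta$.*

*Proof.* Let $\vartheta<1$ be a rational bound on the sums of grades. Let $T$ be the set of subterms of $E$, and let $\Delta$ bound the finite distances between its members. Call a ground term *bounded* if it is convertible to a member of $T$.

A bounded term $f(u_1,\dots,u_m)$ converts without root steps to some $f(v_1,\dots,v_m)\in T$: stop the conversion before its first root step, if it has one. So its arguments are bounded. By induction, every bounded term is within distance $D=\vartheta\Delta/(1-\vartheta)$ of $T$. Indeed, $d(u_i,v_i)\leq D+\Delta$ and $\vartheta(D+\Delta)=D$.

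Give bounded terms rank $0$. Give any other term rank one more than the largest rank of its arguments, taking that maximum to be $0$ for a constant. Conversions between unbounded terms have no root steps, so rank is invariant under conversion. Thus no unbounded term is convertible to one of its proper subterms.

Let $\sigma$ be ground, and let $n$ be the number of non-variable subterms of $t$ and $s$. Call a ground term *relevant* if it is bounded or convertible to the $\sigma$-instance of one of these subterms. Fix a constant $c_0$, and define
$$\pi(f(u_1,\dots,u_m))=\begin{cases}f(\pi u_1,\dots,\pi u_m)&\text{if }f(u_1,\dots,u_m)\text{ is relevant},\\ c_0&\text{otherwise.}\end{cases}$$
The map $\pi$ fixes bounded terms, and relevance is invariant under conversion. Hence $\pi$ sends each step to an equality or to a step of the same degree. For $x\sigma'=\pi(x\sigma)$, we have $t\sigma'=\pi(t\sigma)$ and $s\sigma'=\pi(s\sigma)$. Therefore $d(t\sigma',s\sigma')\leq d(t\sigma,s\sigma)$.

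The unbounded relevant subterms along a path are pairwise inconvertible, so there are at most $n$ of them. It follows that all subterms of $x\sigma'$ at a depth $k>n$ are bounded. Replace them by nearest members of $T$. The grades of the positions at depth $k$ sum to at most $\vartheta^k$, so this moves $x\sigma'$ by at most $\vartheta^kD$. It increases $d(t\sigma',s\sigma')$ by at most $\Lambda\vartheta^kD$, where $\Lambda$ is the sum of the grades of the variable positions in $t$ and $s$.

Choose $k>n$ with $\Lambda\vartheta^kD\leq\eta$. The resulting values have height at most $k$ plus the largest height in $T$, independently of $\sigma$. Evaluate these finitely many substitutions by Lemma 2 and return a best one. The optimal degree is infinite exactly when all of them give infinite distance. ∎

For right-ground systems, even approximation can fail. The following result also shows that linearity cannot be dropped from Theorem 1.

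**Theorem 6.** *There is a finite right-ground, terminating, and confluent system, over a signature with all grades equal to $1$, with the following property. For a computable family of ground terms $u_0$, the optimal degree of*
$$h(u_0::x,\ x,\ x)=^?h(q_1,q_2,z)$$
*is always $3$ or $4$, and it is undecidable which. Here $x$ is the only variable.*

*Proof.* Fix a deterministic two-counter machine with undecidable halting problem [16]. Write its configurations as $\ell(\mathsf s^i(0),\mathsf s^j(0))$, with a binary symbol $\ell$ for each control state. Its transitions are the instances of a finite set $\mathcal S$ of pairs $(u,u')$ of linear terms, such as $(\ell(x,y),\ell'(\mathsf s(x),y))$. Include the pair $(\ell_h(x,y),\mathit{halt})$ for the final state $\ell_h$. The term $u_0$ ranges over the initial configurations.

Add a ternary symbol $h$, a binary symbol $::$ written with association to the right, and constants $a,q_1,q_2,m,z$. For $k\in\{1,2\}$ and $(u,u')\in\mathcal S$, take the rules
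$$
\begin{array}{lll}
1\Vdash a\mapsto q_k, & 1\Vdash a\mapsto z, & 1\Vdash\mathit{halt}::a\mapsto q_k,\\
1\Vdash q_k\mapsto m, & 2\Vdash q_k\mapsto z, & 3\Vdash m\mapsto z,\\
0\Vdash y::m\mapsto m,\quad & 0\Vdash y::z\mapsto z,\quad & 0\Vdash u::u'::q_k\mapsto q_k.
\end{array}
$$
Each step reduces size or lowers a constant in the order $a>q_k>m>z$, so the system terminates.

The *foot* of $u::v$ is the foot of $v$, and any other term is its own foot.

*Confluence.* Steps at disjoint positions commute. Each variable occurs at most twice in a left-hand side. A peak whose inner step lies at or below a variable is therefore joined by repeating that step at most once and applying the outer rule. This costs no more than the peak.

Nontrivial root overlaps produce the pairs $(q_1,q_2)$, $(q_k,z)$, and $(m,z)$, from peaks of degrees $2$, $2$, and $3$. They are joinable with these same degrees.

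Every remaining overlap rewrites the foot of a left-hand side. If the outer rule has degree $0$, the new foot is $m$ or $z$. The modified left-hand side reduces to this constant with degree $0$, and the right-hand side reaches it by the inner rule. If the outer rule is $\mathit{halt}::a\mapsto q_k$, the peak has degree $2$, and the inner step gives $\mathit{halt}::z$ or $\mathit{halt}::q_l$. These terms join $q_k$ with degree $2$, at $z$ and $m$ respectively. Lemma 1 now applies.

*Bounds on the optimum.* Consider the graph with the unit edges $\{a,q_k\}$, $\{q_k,m\}$, and $\{a,z\}$. If the foot of a term is a vertex, a step of degree $\delta$ in either direction moves it to a vertex at graph distance at most $\delta$. The sum of the graph distances to $q_1,q_2,z$ is $3$ at $a$ and at least $4$ at every other vertex. So the optimum is at least $3$. The value $x=z$ gives degree $4$. All degrees are integers, so the optimum is attained and equals $3$ or $4$.

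*Halting gives degree $3$.* Given a run $u_0,\dots,u_n=\mathit{halt}$, take $X=u_1::\cdots::u_n::a$. Both $X$ and $u_0::X$ reduce to either $q_k$ with degree $1$. To see this, first apply $a\mapsto q_k$ if the number of entries is even, and $\mathit{halt}::a\mapsto q_k$ if it is odd. Then remove the entries in pairs. Also, $X$ reduces to $z$ with degree $1$.

*Degree $3$ gives halting.* Let $X$ be a ground solution of degree $3$. We may assume that it is irreducible by the rules of degree $0$. By the bounds above, its foot is $a$ and each of the three argument distances is $1$. Write $X=u_1::\cdots::u_n::a$.

By Lemma 1, there are valleys of degree $1$ between $u_0::X$ and $q_1$, and between $X$ and $q_2$. A valley ending in $m$ or $z$ would cost more than $1$. So these are reductions to $q_1$ and $q_2$.

In each reduction, the only step of positive degree changes the foot from $a$ to $q_k$. No rule of degree $0$ applies before that step, and none applies within an entry. The reduction thus starts with $a\mapsto q_k$ or $\mathit{halt}::a\mapsto q_k$, and continues by removing pairs.

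The first reduction shows that $(u_i,u_{i+1})$ is an instance of a pair in $\mathcal S$ for every even $i<n$. The second shows the same for every odd $i<n$. One of the two lists has an odd number of entries, which forces $u_n=\mathit{halt}$. Hence the machine halts from $u_0$. ∎

Following [1], call a procedure *weakly complete* if it finds a unifier of degree at most $\varepsilon$ whenever one exists.

**Corollary 2.** *For the systems of Theorems 3 and 6, no procedure is sound, weakly complete, and terminating on all quantitative unification problems.*

*Proof.* Such a procedure would decide the problems of these theorems. ∎

When degrees are forgotten, both systems remain terminating, confluent, and right-ground, so basic narrowing decides their crisp unification problems [10]. Both also satisfy the hypotheses under which [1, Sect. 5] proves weak completeness for linear problems. Thus no terminating refinement of that calculus can remove the linearity assumption.

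Table 1 collects the results.

**Table 1.** Quantitative unification over the Lawvere quantale.

| Signature | Presentation | Result |
|---|---|---|
| All grades at least $1$ | Equations of degree $0$ have linear sides without common variables | Decidable (Theorem 1) |
| No branching | Ground | Decidable (Theorem 2) |
| Branching, some grade below $1$, additional constants | A fixed terminating and confluent ground system | Undecidable (Theorem 3) |
| Grades of each symbol sum to less than $1$ | Ground | Optimum approximable (Theorem 5) |
| A fixed signature with all grades $1$ | A fixed terminating and confluent right-ground system | Optimum $3$ versus $4$ undecidable (Theorem 6) |

## 6 Conclusion

We classified the finite signatures with positive rational grades for which quantitative unification modulo ground equations, with additional constants, is decidable over the Lawvere quantale. When all grades are at least one, the threshold bounds the number of steps of positive degree, and context unification yields an algorithm that reaches well beyond ground theories. A single smaller grade, together with branching, lets a finite threshold pay for checking an arbitrarily long computation. Termination and confluence do not prevent this.

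Several questions remain. We have not determined the exact complexity of the decidable cases. We do not know whether optimal degrees modulo ground theories can be approximated over every signature; a binary symbol with grades $(\frac12,\frac12)$ is the first natural case outside Theorem 5 and Corollary 1. Finally, our construction adds distances to single out medians, so idempotent quantales call for a separate analysis.
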